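\documentclass[conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\let\labelindent\relax
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\xl}{\underline{x}}
\newcommand{\xh}{\overline{x}}

\title{\LARGE \bf When Allies Can Hide Their Strength: A Majority Threshold in General Lotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allies who do not know one another's resources can ask, but an ally who is asked may gain by concealing some of them. We study this problem in the coalitional General Lotto game with any number of risk-neutral players. The players can exchange budgets and contests, can understate but not overstate their budgets, and face a fully informed adversary who breaks ties proportionally. Suppose that the valuations and the adversary's budget are known, and that the players know nothing about one another's budgets. We prove that a protocol that is truthful, voluntary, and collectively optimal in every game exists if and only if no player holds more than half of the total contest value. In that case, a one-round lottery suffices, full disclosure is a dominant strategy, and every player's expected payoff strictly increases in almost every game. The proof rests on an exact criterion that allows an arbitrary uncertainty set for each budget, including the adversary's. We also show that randomization is necessary, and that against a sufficiently strong adversary, two players who can move only budgets cannot negotiate past the robustness threshold of Hakobyan, Shah, and Marden.
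\end{abstract}

\section{Introduction}

The terms of an alliance depend on what each member brings to it. Firms in a joint venture, producers in an energy cooperative, and states in a military pact must all decide who supports whom, and each usually knows its own resources far better than its partners do. They could remove this uncertainty by opening their books. However, support tends to flow to the members who appear weakest, so each has a reason to keep something hidden. We therefore ask: \textbf{Can allies who are able to conceal their resources achieve as much as allies who know everything?}

We study this question in the \emph{coalitional General Lotto game} of Kovenock and Roberson \cite{KR12}, where several players fight one adversary on separate fronts. Under complete information, the two-player game is well understood. A gift of budget sometimes benefits both donor and recipient \cite{KR12}, even when part of it is lost \cite{SPM24}. If contests can change hands as well, both players can gain in almost every game \cite{SM24}, and either kind of transfer attains the same maximum collective payoff \cite{SM26}. Budget transfers have also been studied on contest networks \cite{DBM24}.

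Less is known under incomplete information, where most work concerns one-versus-one games \cite{PCAM}. The closest work, and our starting point, is that of Hakobyan, Shah, and Marden \cite{HSM26}. They determine when a fixed budget transfer benefits two players who know a budget only up to a factor $1\pm\delta$, and show that such games have positive measure for each $\delta<1$. They also observe that an offer tells its recipient something about the donor. We take this observation further and let the players learn from each other through any protocol, subject to the constraint that concealment must not pay.

Our first result is an exact criterion, for any number of players and any uncertainty sets, for the existence of an \emph{ideal} protocol. In such a protocol, in every possible game, nobody gains by hiding budget, nobody loses in expectation by taking part, and the collective payoff equals its complete-information maximum. Our second and main result evaluates the criterion when the adversary's budget is known and the allies' budgets are entirely unknown: \emph{an ideal protocol exists if and only if no player holds more than half of the contest value}. Without such a player, the guarantees that \cite{SM24,SM26} obtain under complete information, strict mutual benefit almost everywhere and the maximum collective payoff, hold simultaneously under complete ignorance. Our third result shows that no deterministic protocol achieves this. It also shows that when two players can move only budgets and the adversary is strong enough, the threshold of \cite{HSM26} binds every protocol. Throughout, agreements are binding, any player can veto the alliance, and the adversary is fully informed and breaks ties proportionally.

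Our framework comes from mechanism design. We use ex post incentive constraints, which require no prior \cite{BM05}, and reports that can be falsified in only one direction \cite{GL86}. Withholding of endowments was studied by Postlewaite \cite{P79}, who showed that no efficient and individually rational rule for exchange economies is immune to it. Our threshold is reminiscent of the theorem of Cramton, Gibbons, and Klemperer \cite{CGK87} that a partnership escapes the Myerson--Satterthwaite impossibility \cite{MS83} if no partner owns too large a share. That theorem uses money, a common prior, and private values. None of these is available here, since each budget affects every payoff through the adversary's response.

\section{Model}\label{sec:model}

\subsection{General Lotto Game}

A Player with budget $x$ and an Adversary with budget $a$ simultaneously choose random allocations over contests of total value $\phi$. Each must respect its budget in expectation, and each contest goes to the larger allocation. We need only the value of this game \cite{KR21}.

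\begin{theorem}[Kovenock and Roberson, 2021]\label{thm:lotto}
In equilibrium, the Player wins $\phi\,w(x/a)$ and the Adversary wins the remainder, where $w(r)=r/2$ for $r\le1$ and $w(r)=1-1/(2r)$ for $r>1$.
\end{theorem}

\noindent A Player who is not attacked wins $\phi$, i.e., $w(\infty)=1$.

\subsection{Coalitional General Lotto Game with Hidden Budgets}

There are $N\ge2$ risk-neutral Players, and the game has four stages.

\vspace{.2cm}
\noindent\textbf{Stage 0 (Initialization):} Player $i$ holds divisible contests of value $\phi_i>0$ and a budget $X_i>0$, and the Adversary has budget $A>0$. We write
\[
X=(X_1,\dots,X_N),\quad T=\sum_i X_i,\quad \Phi=\sum_i\phi_i .
\]
The valuations are public. Beyond its own budget, a Player knows only that $X\in I=I_1\times\dots\times I_N$ and $A\in I_A$, where $I_1,\dots,I_N,I_A$ are nonempty subsets of $(0,\infty)$.

\vspace{.2cm}
\noindent\textbf{Stage 1 (Alliance Formation):} Each Player \emph{shows} an amount $b_i\in I_i$ with $b_i\le X_i$ and hides the rest. A \emph{protocol} assigns to each $b\in I$ a probability distribution over \emph{arrangements}. An arrangement is a pair of nonnegative vectors $(\bar\phi,\bar b)$ with $\sum_i\bar\phi_i=\Phi$, $\sum_i\bar b_i=\sum_i b_i$, and $\bar b_i>0$ whenever $\bar\phi_i>0$. After the draw, Player $i$ holds contests of value $\bar\phi_i$ and the budget $\bar b_i+X_i-b_i$.

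\vspace{.2cm}
\noindent\textbf{Stage 2 (Adversary Optimization):} As in \cite{HSM26}, the Adversary sees the true budgets. It divides $A$ optimally among the Players who hold contests. It can be indifferent only among Players with equal budget-to-valuation ratios, and we assume that it attacks such Players in proportion to their budgets.

\vspace{.2cm}
\noindent\textbf{Stage 3 (Budget Allocation):} Payoffs are given by Theorem~\ref{thm:lotto}, and a Player without contests receives zero. We write $V_i(b\mid X,A)$ for Player $i$'s expected payoff and $U_i(X,A)$ for its payoff in the \emph{nominal game}, where nothing is transferred.

\vspace{.2cm}
The benchmark for an alliance is
\[
W(T)\triangleq\Phi\,w(T/A),
\]
the payoff of a single Player who holds everything. No arrangement yields a larger collective payoff (Lemma~\ref{lem:nominal}).

\begin{definition}
A protocol is \emph{ideal} if, for all $X\in I$, $A\in I_A$, and $i$, it is
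\begin{enumerate}[label=(\roman*)]
\item \emph{truthful}: $V_i(X\mid X,A)\ge V_i((x,X_{-i})\mid X,A)$ for every $x\in I_i$ with $x\le X_i$;
\item \emph{voluntary}: $V_i(X\mid X,A)\ge U_i(X,A)$; and
\item \emph{efficient}: $\sum_jV_j(X\mid X,A)=W(T)$.
\end{enumerate}
\end{definition}

Restricting attention to one round loses nothing. In a longer negotiation, a Player can always behave as it would with a smaller budget, so the map from budgets to the outcome of any ex post equilibrium is a truthful protocol. This is the usual revelation principle \cite{GL86}.

\section{Results}

\subsection{Arbitrary Uncertainty}

Our positive results all use the following kind of protocol.

\begin{definition}
A \emph{pooling lottery} selects Player $i$ with probability $p_i(b)$, where $\sum_ip_i(b)=1$, and gives that Player all contests and all shown budgets. It is \emph{monotone} if each $p_i$ is nondecreasing in $b_i$.
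\end{definition}

Under a pooling lottery,
\[
V_i(b\mid X,A)=p_i(b)\,W\Big(X_i+\sum_{j\ne i}b_j\Big).
\]
Hence every pooling lottery is efficient. In a monotone one, showing everything is a weakly dominant strategy, whatever the other Players show. The difficulty is to make such a lottery voluntary. Define Player $i$'s \emph{share} $u_i$ and \emph{claim} $m_i$ by
\begin{align*}
u_i(X,A)&\triangleq U_i(X,A)/W(T),\\
m_i(X)&\triangleq\sup_{x\in I_i,\ x\le X_i,\ A\in I_A}u_i((x,X_{-i}),A).
\end{align*}
The claim is the largest share that the Player could justify by showing some part of its budget.

\begin{theorem}\label{thm:criterion}
For any valuations and uncertainty sets, an ideal protocol exists if and only if
\begin{equation}\label{eq:criterion}
\sum_{i=1}^N m_i(X)\le1\quad\text{for every }X\in I.
\end{equation}
In that case, the following pooling lottery is monotone and ideal. Let $\ell$ be the first Player with the largest ratio $b_\ell/\phi_\ell$, and set
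\begin{equation}\label{eq:rule}
p_j(b)=m_j(b)\ \ (j\ne\ell),\qquad p_\ell(b)=1-\sum_{j\ne\ell}m_j(b).
\end{equation}
\end{theorem}

Theorem~\ref{thm:criterion} (proven in Appendix~\ref{app:criterion}) reduces a question about all protocols to one about the nominal game. The shares in a single game always sum to at most one. The claims may not, because each is evaluated in a different game.

\subsection{Ally Uncertainty}

Call Player $k$ a \emph{majority holder} if $\phi_k>\Phi/2$. Our main result is that, when the Adversary's budget is known, such a Player is the only obstacle to an ideal alliance.

\begin{theorem}\label{thm:main}
Let $I_A=\{A\}$ and $I_i=(0,\infty)$ for all $i$.
\begin{enumerate}[label=(\roman*)]
\item If there is no majority holder, then some monotone pooling lottery is ideal and satisfies $V_i(X\mid X,A)>U_i(X,A)$ for all $i$ and almost every $X$.
\item If there is a majority holder, then every truthful and voluntary protocol is inefficient on a nonempty open set of budget profiles.
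\end{enumerate}
Part (ii) holds for every tie-breaking rule of the Adversary. For every $\delta\in(0,1)$, it also holds with $I_i=[(1-\delta)X_i^\circ,(1+\delta)X_i^\circ]$, where $X_i^\circ=A\phi_i/\Phi$.
\end{theorem}

By Theorem~\ref{thm:main} (proven in Appendix~\ref{app:main}), an alliance without a majority holder loses nothing to unlimited uncertainty, whereas an alliance with one can lose efficiency to an arbitrarily small amount. The gains in part (i) can be large. With equal valuations, a strong Adversary, and nearly all of the budget in one Player's hands, the collective payoff rises by a factor approaching $N$.

The threshold has the following source. When the Adversary's marginal unit is spent on another front, the payoff of a heavily attacked Player grows like $\sqrt{X_k}$, while $W$ can grow linearly in $T$. That Player's share then rises as it hides budget precisely when $X_k>T/2$. Usually the alliance has enough surplus to reward disclosure anyway. The surplus vanishes when budgets are proportional to valuations, and there $X_k>T/2$ means $\phi_k>\Phi/2$. Most of the proof consists of showing that no other obstruction exists anywhere in the parameter space.

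Limited information removes the obstruction.

\begin{corollary}\label{cor:majority}
Suppose that Player $h$ is a majority holder. An ideal protocol exists in each of the following situations, with no other restriction on the uncertainty sets.
\begin{enumerate}[label=(\roman*)]
\item $I_A$ and $I_h$ are singletons.
\item $I_A=\{A\}$, and $\sum_{j\ne h}X_j\ge A/2$ for all $X\in I$.
\item $A\ge\max_i\sqrt{X_i/\phi_i}\cdot\sum_j\sqrt{\phi_jX_j}$ for all $X\in I$ and $A\in I_A$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), fix $X\in I$ and apply Lemma~\ref{lem:key} of Appendix~\ref{app:main} to a Player $k$ with the largest budget. If $k\ne h$, then $\phi_k\le\Phi/2$. If $k=h$, one of the other two hypotheses of the lemma holds. This gives \eqref{eq:criterion}.

For (iii), let $y_i=\sqrt{\phi_iX_i}$ and $Y=\sum_jy_j$. By Appendix~\ref{app:response} and the Cauchy--Schwarz inequality, $u_i=y_iY/(\Phi T)\le y_i/Y$. Thus the monotone lottery $p_i=y_i/Y$ is voluntary.
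\end{proof}

So against a known Adversary, at most one budget ever needs to be public, however large the alliance. In the running example of \cite{HSM26}, where $\phi=(12,10)$, $X=(0.4,1.2)$, and $A=1$, part (ii) raises the collective payoff from about $12.16$ to $15.125$ using only the knowledge that $X_2\ge0.5$.

Some knowledge of the Adversary, by contrast, is indispensable. As $A\to0$, every $u_i$ tends to $\phi_i/\Phi$. If the ratios $X_i/\phi_i$ are not all equal, then for large $A$ a Player with the largest ratio has $u_i=y_iY/(\Phi T)>\phi_i/\Phi$. Hence \eqref{eq:criterion} fails at every such profile when $I_A=(0,\infty)$.

\subsection{Restricted Protocols}

A pooling lottery randomizes and moves contests. Our last result (proven in Appendix~\ref{app:restricted}) shows what is lost without either feature.

\begin{theorem}\label{thm:restricted}
\begin{enumerate}[label=(\roman*)]
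\item If $I_i=(0,\infty)$ for all $i$, then no deterministic protocol is ideal.
\item Let $N=2$, $X\in I$, $A\in I_A$, and
\[
\beta=\sqrt{1+\phi_1/\phi_2},\qquad X^*=\frac{\beta-1}{\beta+1}X_2 .
\]
Suppose that $A>\beta X_2$, $X_1<X^*$, and $[X_1,X^*]\subseteq I_1$. Then every truthful and voluntary protocol that never moves contests transfers nothing at $X$, with probability one.
\end{enumerate}
\end{theorem}

When $A>\beta X_2$ and $X_1<X^*$, a mutually beneficial budget transfer exists under complete information. It is shown in \cite{HSM26} that one exists that is $\delta$-robust to ally uncertainty exactly when $(1+\delta)X_1<X^*$. By part (ii), once this inequality fails, no communication, mediation, or randomization recovers any gain from budget transfers.

\section{Conclusion}

We determined when allies who can conceal their budgets can still form a voluntary alliance that attains the complete-information optimum. Against a known adversary, this is possible with no knowledge of the allies' budgets exactly when nobody holds a majority of the contest value. Our guarantees hold in expectation over a binding lottery and are measured against having no alliance at all. We leave open the cases of risk-averse players and of players who can stay out while others ally, as well as the best attainable payoff when a majority holder's budget is private.

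\appendix

\subsection{Adversary's Best Response}\label{app:response}

The following extends the two-Player solution of \cite{KR12}. Let
\[
s_j=\sqrt{X_j/\phi_j},\qquad y_j=\sqrt{\phi_jX_j},\qquad Y=\sum_jy_j,
\]
so that $X_j=s_jy_j$. The Adversary's payoff from sending $a_j$ against Player $j$ is concave, with derivative $1/(2s_j^2)$ for $a_j\le X_j$ and $y_j^2/(2a_j^2)$ for $a_j\ge X_j$. Write the Lagrange multiplier as $1/(2t^2)$. A division of $A$ is then optimal if and only if, for some $t>0$,
\begin{equation}\label{eq:response}
\begin{array}{lll}
a_j=ty_j, & U_j=y_j/(2t) & \text{if }s_j<t,\\
a_j=z_jX_j, & U_j=\phi_j(1-z_j/2) & \text{if }s_j=t,\\
a_j=0, & U_j=\phi_j & \text{if }s_j>t,
\end{array}
\end{equation}
with $z_j\in[0,1]$. Our tie-breaking rule makes all $z_j$ equal. The \emph{intensity} $a_j/X_j$ is therefore a nonincreasing function of $s_j$. In all three cases,
\begin{equation}\label{eq:uniform}
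a_j\le ty_j,\qquad U_j=\frac{\phi_j\min\{s_j,t\}}{t}-\frac{a_j}{2t^2}.
\end{equation}
The level $t$ is determined by
\begin{equation}\label{eq:level}
t\sum_{s_j<t}y_j\ \le\ A\ \le\ t\sum_{s_j\le t}y_j .
\end{equation}
The solution is unique, since the left side at any larger level strictly exceeds the right side at $t$. Condition \eqref{eq:level} is closed in $(X,t)$, and $A/Y\le t\le\max\{A/Y,\max_js_j\}$, so $t$ is continuous in $X$.

All functions of the nominal game used below, including the claims for $I_i=(0,\infty)$, are semialgebraic by the Tarski--Seidenberg theorem. We use the following standard fact \cite{BCR98}. Given finitely many semialgebraic functions on $(0,\infty)^d$, there are finitely many connected open \emph{cells} on each of which all the functions are real analytic and of constant sign, and the complement of the cells has measure zero (and is finite if $d=1$).

\subsection{Results for the Nominal Game}\label{app:nominal}

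Call Player $i$ a \emph{leader} if $s_i=\max_js_j$. For the two-Player collective optimum, see \cite{KR12,SM26}.

\begin{lemma}\label{lem:nominal}
\begin{enumerate}[label=(\roman*)]
\item $\sum_iU_i\le W(T)$, with equality if and only if all $s_i$ are equal. In that case $U_i=\phi_iW(T)/\Phi$.
\item Every leader has $U_i\ge\phi_iW(T)/\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The division $a_j=AX_j/T$ gives Player $j$ exactly $\phi_jW(T)/\Phi$. The Adversary's marginal payoffs there are proportional to $1/s_j^2$, so this division is optimal if and only if all $s_j$ are equal. This proves (i). A leader faces the lowest intensity, which is at most the average $A/T$. This proves (ii).
\end{proof}

The lemma also applies after any arrangement, to the Players who hold contests.

\begin{lemma}\label{lem:line}
Fix $A$ and $X_{-i}$, let $R=\sum_{j\ne i}X_j$, and let $x=X_i$ vary. There are $0<\xl\le\xh<\infty$ such that $s_i<t$ on $(0,\xl)$, $s_i=t$ on $[\xl,\xh]$, and $s_i>t$ on $(\xh,\infty)$. Moreover:
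\begin{enumerate}[label=(\roman*)]
\item $t$ is nonincreasing on $(0,\xl]$ and constant on $[\xh,\infty)$.
\item For $j\ne i$, $U_j$ is nonincreasing on $[\xl,\infty)$, and its value at $\xl$ is at most its left limit there.
\item $u_i$ is nondecreasing on $(0,\min\{\xh,R\}]$. If $R\ge A/2$, it is also nondecreasing on $(0,\xl)$.
\item For $j\ne i$, $U_j/\sqrt{W(T)}$ is nonincreasing on the half-line where $i$ is a leader.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:level}, $s_i<t$ if and only if $s_i\sum_{s_j\le s_i}y_j<A$, and $s_i>t$ if and only if $s_i\sum_{s_j<s_i}y_j>A$. Both expressions are nondecreasing in $x$ and run from $0$ to $\infty$. The first is right-continuous and the second is left-continuous. This gives $\xl$ and $\xh$. Below $\xl$, the increasing term $y_i$ appears in both sums of \eqref{eq:level}, and above $\xh$ it appears in neither. This gives (i).

Apart from finitely many points, the axis splits into intervals on which the order of $s_1,\dots,s_N,t$ is fixed. On such an interval $S=\sum_{j\ne i,\,s_j<t}y_j$ is constant, and one of the following holds:
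\begin{enumerate}[label=(\alph*)]
\item $s_i<t$, no $s_j$ equals $t$, and $U_i=y_i(y_i+S)/(2A)$;
\item $s_i<t$, $t$ equals a fixed $s_j$, and $U_i=y_i/(2t)$;
\item $s_i=t$ and $U_i=\phi_i(1-z/2)$, with $z=(A-s_iS)/x$;
\item $s_i>t$ and $U_i=\phi_i$.
\end{enumerate}
Consider one of the excluded points. Every $a_j$ with $s_j\ne t$ is continuous there, hence so is the total sent to the group of Players with $s_j=t$ at that point. The members other than $i$ always face a common intensity. If $i$ is not a member, all payoffs are therefore continuous. If $i$ is a member, its intensity is the highest in the group just left of the point, the average at the point, and the lowest just right of it. Thus payoffs jump only within $[\xl,\xh]$, and on either side of a jump, $U_i$ moves up and every other $U_j$ moves weakly down.

\emph{(ii)} In (c), $U_j$ is $y_j/(2s_i)$ or $\phi_j$, and in (d) it is constant. The claim follows from the direction of the jumps.

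\emph{(iii)} The elasticity $e=xW'(T)/W(T)$ equals $x/T$ if $T\le A$, and $xA/(T(2T-A))$ otherwise. In both cases $e\le\min\{x/T,\,xA/T^2\}$. For $x\le R$, this gives $e\le\min\{1/2,\,A/(4x)\}$. The elasticity $xU_i'/U_i$ is at least $1/2$ in (a) and (b), and in (c) it equals
\[
\frac{z+A/x}{4-2z}\ge\frac{A}{4x}.
\]
Since $U_i$ jumps only upward, the first statement follows. If $x>R\ge A/2$, then $T>A$ and $2T-A\ge2x$, so $e\le R/T<1/2$. This gives the second.

\emph{(iv)} By (ii), only $x<\xl$ needs attention. If $i$ is a leader there, then all $s_j<t$. Hence $A>T$, $U_j=y_jY/(2A)$, and $W$ is proportional to $T$. Finally, $(\log Y)'=1/(2s_iY)\le1/(2T)$, because $s_iY\ge\sum_js_jy_j=T$.
\end{proof}

\subsection{Proofs for Arbitrary Uncertainty}\label{app:criterion}

\begin{lemma}\label{lem:hide}
Suppose that a protocol is efficient at $b=(x,X_{-i})$, and let $\pi_i=\mathbb E[\bar\phi_i]/\Phi$ under its distribution at $b$. Then $V_i(b\mid b,A)=\pi_iW(\sum_jb_j)$, and $V_i(b\mid X,A)\ge\pi_iW(T)$ whenever $X_i>x$.
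\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nominal}(i) and the strict monotonicity of $W$, efficiency forces $\bar b$ to be proportional to $\bar\phi$ almost surely. This gives the equality. If Player $i$ adds hidden budget to such an arrangement and $\bar\phi_i>0$, it becomes the only leader. Lemma~\ref{lem:nominal}(ii) gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\emph{Step 1 (necessity).} Take an ideal protocol and define $\pi_i(b)$ as in Lemma~\ref{lem:hide}. For $x\in I_i$ with $x\le X_i$ and $A\in I_A$, truthfulness and then voluntariness give
\[
\pi_i(X)\ge\pi_i(x,X_{-i})\ge u_i((x,X_{-i}),A).
\]
Hence $\sum_im_i(X)\le\sum_i\pi_i(X)=1$.

\emph{Step 2 (sufficiency).} Under \eqref{eq:criterion}, rule \eqref{eq:rule} satisfies $p_i\ge m_i\ge u_i$ for all $i$, so it is a voluntary pooling lottery. To check monotonicity, raise $b_i$, and note that if $\ell=i$ before the increase, then $\ell=i$ after it.
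\begin{itemize}[leftmargin=*]
\item If $\ell\ne i$ before, then $p_i=m_i$ before and $p_i\ge m_i$ after, and $m_i$ is nondecreasing in $b_i$ by definition.
\item If $\ell=i$ before, then $i$ is also a leader at every profile $(x,b_{-j})$ with $j\ne i$ and $x\le b_j$. By Lemma~\ref{lem:line}(iv), raising $b_i$ lowers $u_j$ at each such profile, for each $A$. So no $m_j$ with $j\ne i$ increases, and $p_i$ does not decrease.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs for Ally Uncertainty}\label{app:main}

Here $A$ is fixed, and we normalize $\Phi=1$. Let
\begin{equation}\label{eq:omega}
\omega(T)\triangleq2A\,W(T)=\max_{0\le\lambda\le A}\Big(2\lambda-\frac{\lambda^2}{T}\Big).
\end{equation}
Thus $\omega(T)=T$ for $T\le A$, $\omega'(T)=\min\{1,A^2/T^2\}$, and $T/\omega(T)$ is nondecreasing.

The next inequality is where the bound $1/2$ on valuations enters. In its application, $P$ bounds the share of the richest Player and $Q$ bounds the claims of all the others.

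\begin{lemma}\label{lem:twopoint}
Let $0<\theta\le1/2$, $0<R\le x'\le A$, and $0<c\le A\sqrt{\theta/x'}$. Put $B=\sqrt{(1-\theta)R}$. For $\xi\in[R,x']$, let $y=\sqrt{\theta\xi}$, $\sigma=\min\{c,y+B\}$, and
\[
P(\xi)=\frac{\sigma y}{\omega(\xi+R)},\qquad Q(\xi)=\frac{\sigma(2B+y-\sigma)}{\omega(\xi+R)}.
\]
Then $P(\xi_1)+Q(\xi_2)\le1$ whenever $R\le\xi_1\le\xi_2\le x'$.
\end{lemma}

\begin{proof}
Write $T=\xi+R$, $s=\sqrt{\xi/\theta}$, and $q=\sqrt{R/\xi}\le1$. For every $\xi$,
\begin{equation}\label{eq:facts}
\begin{gathered}
y=\theta s,\qquad 2B\le qs,\qquad \sigma/s\le(1+q)/2,\\
\sigma s\le A,\qquad T=\theta(1+q^2)s^2\le s^2 .
\end{gathered}
\end{equation}
By compactness, we may assume that $(\xi_1,\xi_2)$ maximizes $P(\xi_1)+Q(\xi_2)$. In this proof, subscripts denote values at these two points.

If $\xi_1=\xi_2$, then $y+B\le\sqrt T$ bounds the sum of the numerators by $\sigma(2\sqrt T-\sigma)$. This is at most $\omega(T)$, by \eqref{eq:omega} with $\lambda=\sigma\sqrt T\le A$.

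If $\xi_1<\xi_2$, then the left derivative of $Q$ at $\xi_2$ is nonnegative. The numerator of $Q$ has derivative $c/(2s)$ where $\sigma=c$ and $B/(2s)$ where $\sigma=y+B$. Both are at most $\sigma/(2s)$, so
\begin{equation}\label{eq:Q}
Q(\xi_2)\le\frac{\sigma_2}{2s_2\,\omega'(T_2)}.
\end{equation}
Also, \eqref{eq:facts} gives
\begin{equation}\label{eq:P}
P(\xi_1)\le\begin{cases}\dfrac{1+q_1}{2(1+q_1^2)}&\text{if }T_1\le A,\\[2mm]
\sigma_1y_1/A\le\theta\le1/2&\text{if }T_1>A.\end{cases}
\end{equation}

\emph{Case 1: $T_2\le A$.} By \eqref{eq:Q}, $Q(\xi_2)\le(1+q_2)/4\le(1+q_1)/4$. Adding \eqref{eq:P},
\[
P(\xi_1)+Q(\xi_2)\le1-\frac{(1-q_1)^3}{4(1+q_1^2)}\le1 .
\]

\emph{Case 2: $T_2>A$ and $q_2\le1/2$.} Using $\sigma_2\le A/s_2$ and $\xi_2\le A$ in \eqref{eq:Q},
\[
Q(\xi_2)\le\frac{T_2^2}{2s_2^2A}\le\frac{\theta(1+q_2^2)^2}{2}\le\frac{25}{64}.
\]
Maximizing \eqref{eq:P} over $q_1$ gives $P(\xi_1)\le(1+\sqrt2)/4<39/64$.

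\emph{Case 3: $T_2>A$ and $q_2>1/2$.} We drop the subscript $2$. We have $\sigma_1\le\sigma$, $y_1/T_1\le\frac12\sqrt{\theta/R}$, and $T_1/\omega(T_1)\le T/\omega(T)$. Multiplying these gives $\omega(T)P(\xi_1)\le\sigma s\,\theta(1+q^2)/(2q)$. With $\lambda=\sigma s\le A$, it follows that
\begin{gather*}
\omega(T)\big(P(\xi_1)+Q(\xi_2)\big)\le\lambda K-\lambda^2/s^2,\\
K\triangleq\theta\,\frac{1+q^2}{2q}+q+\theta .
\end{gather*}
By \eqref{eq:omega}, it suffices to show that $K+\lambda(1/T-1/s^2)\le2$. Since $\lambda\le T\le s^2$, the left side is at most
\begin{align*}
K+1-\frac{T}{s^2}&=1+q+\theta\Big(\frac{1+q^2}{2q}-q^2\Big)\\
&\le1+q+\frac{1+q^2}{4q}-\frac{q^2}{2}\\
&=2-\frac{(1-q)^2(2q-1)}{4q}\le2 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:key}
Let $I_A=\{A\}$, let $k$ be a Player with the largest budget in $X$, and let $R=\sum_{j\ne k}X_j$ and $0<x\le X_k$. If $x=X_k$, or $R\ge A/2$, or $\phi_k\le\Phi/2$, then
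\[
u_k((x,X_{-k}),A)+\sum_{j\ne k}m_j(X)\le1 .
\]
\end{lemma}

\begin{proof}
Regard $t$, $U_j$, and $u_k$ as functions of Player $k$'s budget $\xi$, and define
\begin{gather*}
\tilde R(\xi)=\sum_{j\ne k}\min\{X_j,\phi_jt(\xi)^2\},\\
M(\xi)=\frac{\sum_{j\ne k}U_j(\xi)}{W(\xi+\tilde R(\xi))}.
\end{gather*}

\emph{Step 1 (the other Players' claims).} Each $j\ne k$ has $X_j\le T/2$, so Lemma~\ref{lem:line}(iii) applies to it. If $s_j\le t$ at $X$, then $m_j(X)=U_j/W(T)$. If $s_j>t$, then Player $j$'s upper threshold in Lemma~\ref{lem:line} is $\phi_jt^2$. Its share is nondecreasing up to that threshold, and its payoff never exceeds $\phi_j=U_j$. Hence $m_j(X)\le U_j/W(T-X_j+\phi_jt^2)$. In both cases the argument of $W$ is at least $X_k+\tilde R(X_k)$, so $\sum_{j\ne k}m_j(X)\le M(X_k)$. It remains to prove
\begin{equation}\label{eq:goal}
u_k(x)+M(x')\le1
\end{equation}
when $x=x'$, and for all $x\le x'$ when $R\ge A/2$ or $\phi_k\le1/2$.

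\emph{Step 2 (the case $x=x'$).} Reduce the budget of each $j\ne k$ with $s_j>t$ to $\phi_jt^2$. By \eqref{eq:response}, the Adversary's division remains optimal, so the collective payoff is unchanged. Lemma~\ref{lem:nominal}(i) gives $\sum_jU_j(x)\le W(x+\tilde R(x))$, which implies \eqref{eq:goal}.

\emph{Step 3 (reduction).} Let $\xl$ be Player $k$'s lower threshold. By Lemma~\ref{lem:line}, $t$ is nondecreasing on $[\xl,\infty)$, so $M$ is nonincreasing there, and $M(\xl)$ is at most the left limit of $M$ at $\xl$. Step 2 therefore settles $x\ge\xl$, and for $x<\xl$ it suffices to treat $x'<\xl$. If $R\ge A/2$ or $x'\le R$, then $u_k(x)\le u_k(x')$ by Lemma~\ref{lem:line}(iii), and Step 2 applies again. Otherwise, the same lemma lets us replace $x$ by $\max\{x,R\}$. We are left with
\[
\theta\triangleq\phi_k\le1/2,\qquad R\le x\le x'<\xl .
\]

\emph{Step 4 (comparison with $P$ and $Q$).} Put $c=A/t(x')$ and $y'=\sqrt{\theta x'}$. At $x'$ we have $s_k<t$, so $x'\le a_k=ty'\le A$. Thus the hypotheses of Lemma~\ref{lem:twopoint} hold, and $c\ge y'$. By \eqref{eq:uniform} and the Cauchy--Schwarz inequality, $A/t(\xi)\le\sqrt{\theta\xi}+B$ for every $\xi$. Hence $\sigma=c$ at $x'$. Since $t(x)\ge t(x')$, we also have $A/t(x)\le\sigma$ at $x$, and so $u_k(x)\le P(x)$.

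Summing \eqref{eq:uniform} over $j\ne k$ at $x'$ gives
\[
2A\sum_{j\ne k}U_j=c\Big(2\sum_{j\ne k}\phi_j\min\{s_j,t\}+y'-c\Big).
\]
With $r=\tilde R(x')\le R$, the inner sum is at most $\sqrt{(1-\theta)r}$. Therefore
\[
M(x')\le c\Big(2\sqrt{1-\theta}-\frac{c-y'}{\sqrt r}\Big)\frac{\sqrt r}{x'+r}\cdot\frac{x'+r}{\omega(x'+r)} .
\]
Every factor is positive, because $M(x')>0$, and every factor is nondecreasing in $r$ for $r\le x'$. Replacing $r$ by $R$ gives $M(x')\le Q(x')$. Lemma~\ref{lem:twopoint} now yields \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:key} gives \eqref{eq:criterion}, so the lottery $p$ in \eqref{eq:rule} is monotone and ideal. We perturb it to make the gains strict. Fix a cell on which $t$ and all $u_i,m_i,p_i$ are analytic and the order of $s_1,\dots,s_N,t$ is fixed. The $s_j$ are distinct on the cell. Let $\ell$ be its leader.

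\emph{Step 1 (an observation).} As a function of $v=\sqrt{X_i}$, with $R=T-X_i$ fixed, $W$ is piecewise a multiple of $v^2+R$ or of $2-A/(v^2+R)$. On no interval is it proportional to a Laurent polynomial in $v$ that lacks the constant term or the $v^2$ term. In each of (a)--(d), $U_i$ is such a polynomial. Hence $\partial u_i/\partial X_i\ne0$ almost everywhere.

\emph{Step 2 (positive slopes).} For each $i$, analyticity gives either $p_i>u_i$ almost everywhere on the cell, or $p_i\equiv u_i$. In the second case, $\partial p_i/\partial X_i>0$ almost everywhere, by Step 1 and monotonicity.

Next, let $j\ne\ell$ and $x\le X_j$. By Lemma~\ref{lem:line}(iv), $u_j((x,X_{-j}),A)\sqrt{W(T-X_j+x)}$ is nonincreasing in $X_\ell$. So is $W(T)/W(T-X_j+x)$, because $\log W$ is concave. Hence $m_j\sqrt{W(T)}$ is nonincreasing in $X_\ell$, and $\partial p_\ell/\partial X_\ell>0$ throughout the cell.

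\emph{Step 3 (the leader gains).} Suppose that $p_\ell\equiv u_\ell$ on the cell. Then $s_\ell\le t$, since otherwise $u_\ell=\phi_\ell/W$ would decrease in $X_\ell$. So $s_j<t$ for all $j\ne\ell$. Because $\sum_iu_i<1$, some $k\ne\ell$ has $m_k>u_k$ on an open subset. By Lemma~\ref{lem:line}(iii), on this subset $X_k>T/2$ and $m_j=u_j$ for all $j\ne k,\ell$. Thus
\[
\sum_{j\ne k}U_j=(1-m_k)\,W .
\]
The running supremum $m_k$ is locally constant in $X_k$ where it exceeds $u_k$. But by \eqref{eq:response}, the left side is affine in $\sqrt{X_k}$, whether $s_\ell<t$ or $s_\ell=t$. This contradicts Step 1. Hence $p_\ell>u_\ell$ almost everywhere on the cell.

\emph{Step 4 (sharing the gain).} By Steps 2 and 3, almost every point with $p_i=u_i$ lies in an open ball, contained in a cell with leader $\ell\ne i$, on which $\partial p_i/\partial X_i$, $\partial p_\ell/\partial X_\ell$, and $p_\ell-u_\ell$ all exceed some $\gamma>0$. Take a smooth function $\psi$ that is positive on the ball, vanishes outside it, and satisfies $\psi,|\nabla\psi|\le\gamma$. Moving probability $\psi$ from $\ell$ to $i$ keeps the lottery monotone and voluntary, and makes Player $i$ gain strictly on the ball.

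For each $i$, countably many balls cover these points. Average $p$ and all of the corresponding lotteries with positive weights. The result is monotone and voluntary, and it gives every Player a strict gain almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\theta=\phi_k>1/2$, and let $\varepsilon>0$ be small. Payoffs are unchanged when all budgets are rescaled, so take $A=1-\varepsilon$. Set $X_j=\phi_j$ for $j\ne k$ and $X_k=\theta s^2$, where $1-\varepsilon/\theta\le s<1$. Then \eqref{eq:level} gives $t=1$, so
\[
U_k=\frac{\theta s}{2},\qquad \sum_{j\ne k}U_j=1-\theta-\frac{A-\theta s}{2}.
\]
At $s=1-\varepsilon/\theta$, we have $T=1-2\varepsilon+\varepsilon^2/\theta<A$ and
\[
u_k=\frac{(\theta-\varepsilon)(1-\varepsilon)}{T}=\theta-(1-\theta)\varepsilon+O(\varepsilon^2).
\]
As $s\uparrow1$,
\[
\sum_{j\ne k}u_j\to\frac{1-\theta+\varepsilon}{1+\varepsilon}=1-\theta+\theta\varepsilon+O(\varepsilon^2).
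\]
These add up to $1+(2\theta-1)\varepsilon+O(\varepsilon^2)>1$. So there are profiles $b=(x,X_{-k})$ and $X=(x',X_{-k})$ with $x<x'$, $\sum_jb_j<A$, $s_k<t$ at both, and
\begin{equation}\label{eq:conflict}
u_k(b,A)>1-\sum_{j\ne k}u_j(X,A).
\end{equation}
The collective payoff is continuous, and so is $U_k$ where $s_k<t$. Hence, with $x'$ fixed, these properties hold for all $b$ in an open set. This set and the corresponding profiles $X$ can be taken within $O(\varepsilon)$ of $X^\circ$.

Suppose that a voluntary protocol is efficient at such a $b$. By Lemma~\ref{lem:hide}, Player $k$ with budget $x'$ obtains at least $u_k(b,A)W(T)$ by showing $x$, where $T$ is the total of $X$. By showing $x'$, it obtains at most $W(T)-\sum_{j\ne k}U_j(X,A)$. By \eqref{eq:conflict}, the protocol is not truthful.

No quantity in this argument depends on tie-breaking. The collective payoff never does, and Player $k$ is not tied at $b$, at $X$, or after hiding. The response to an efficient arrangement at $b$ is unique because $\sum_jb_j<A$.
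\end{proof}

\subsection{Proofs for Restricted Protocols}\label{app:restricted}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}(i)]
Suppose that a deterministic protocol is ideal. Fix $A\in I_A$ and $X_{-1}$, and let $\pi(x)=\bar\phi_1/\Phi$ when Player 1 shows $x$. By Step 1 of the proof of Theorem~\ref{thm:criterion}, $\pi$ is nondecreasing. By voluntariness, $0<\pi<1$.

Take any $x$ for which the total budget $T$ exceeds $A$, and let Player 1 show $x$ while holding $x+\varepsilon$. It is then the only leader, so it is attacked only if every other Player faces intensity at least $1$. Its own intensity is thus at most
\[
z=\frac{\max\{0,\,A-(1-\pi(x))T\}}{\pi(x)T}<\frac AT .
\]
Truthfulness gives
\[
\pi(x+\varepsilon)W(T+\varepsilon)\ge\pi(x)\Phi(1-z/2)>\pi(x)W(T).
\]
The middle term does not depend on $\varepsilon$, so $\pi$ jumps at $x$. A monotone function cannot jump at every point of a half-line.
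\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}(ii)]
Let $\rho=\phi_1/\phi_2$, and note that $X^*=\rho X_2/(\beta+1)^2<\rho X_2$. Suppose that Player 1 has budget $x\le X^*$ and receives $\tau\in(-x,X_2)$ from Player 2. Write $\bar X_1=x+\tau$ and $\bar X_2=X_2-\tau$, and let $\Delta_j(x,\tau)$ be $2A$ times the change in Player $j$'s payoff. The total budget satisfies $T\le2\beta X_2/(\beta+1)<A$.

\emph{Step 1 (payoffs).} If Player 2 is a leader after the transfer, then
\[
s_2Y=\bar X_2+\sqrt{\rho\bar X_1\bar X_2}\le\tfrac{1+\beta}{2}\,T\le\beta X_2<A .
\]
Here $(1+\beta)/2$ is the largest eigenvalue of the quadratic form in $(\sqrt{\bar X_1},\sqrt{\bar X_2})$. Thus $s_1,s_2<t$, and $2A$ times Player $j$'s payoff equals
\begin{equation}\label{eq:strong}
y_jY=\phi_j\bar X_j+\sqrt{\phi_1\phi_2\bar X_1\bar X_2}.
\end{equation}
This covers $\tau=0$. If Player 2 is not a leader, then $s_2<t$ because $T<A$. Since $A/t\le Y$, \eqref{eq:strong} is then an upper bound for $j=2$.

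The square root in \eqref{eq:strong} exceeds its value at $\tau=0$ by exactly $\kappa(x)\tau-D_x(\tau)$, where
\begin{align*}
\kappa(x)&=\frac{\sqrt{\phi_1\phi_2}\,(X_2-x)}{2\sqrt{xX_2}},\\
D_x(\tau)&=\frac{\sqrt{\phi_1\phi_2}\,(x+X_2)^2\,\tau^2}{2\sqrt{xX_2}\,\big(\sqrt{X_2\bar X_1}+\sqrt{x\bar X_2}\big)^2}.
\end{align*}
The function $\kappa$ is decreasing, and $\kappa(X^*)=\phi_2$. For every $\tau$,
\begin{equation}\label{eq:donor}
\Delta_2(x,\tau)\le(\kappa(x)-\phi_2)\tau-D_x(\tau).
\end{equation}
Call $x$ \emph{active} if the protocol makes a nonzero transfer at $(x,X_2)$ with positive probability. By \eqref{eq:donor} and voluntariness, $X^*$ is not active.

\emph{Step 2 (a richer recipient wants the same transfer).} By compactness, there is $\eta>0$ such that whenever $X_1\le x<x'\le X^*$ and $x'-x\le\eta$,
\[
\mu\triangleq\frac{\kappa(x')+\phi_1}{\kappa(x)-\phi_2}>\Big(\frac{x'+X_2}{x+X_2}\Big)^2,\qquad x'<\sqrt{\rho xX_2}.
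\]
We claim that, for such $x,x'$ and every nonzero $\tau\in(-x,X_2)$,
\begin{equation}\label{eq:mimic}
\Delta_1(x',\tau)>\mu\,\Delta_2(x,\tau).
\end{equation}
\begin{itemize}[leftmargin=*]
\item Suppose that $x'+\tau\le\rho(X_2-\tau)$. By \eqref{eq:strong} and \eqref{eq:donor}, the difference of the two sides is at least $\mu D_x(\tau)-D_{x'}(\tau)$. This is positive, because the denominator of $D_x(\tau)$ increases with $x$.
\item Suppose that $x'+\tau>\rho(X_2-\tau)$. Lemma~\ref{lem:nominal}(ii) gives $\Delta_1(x',\tau)\ge\phi_1(X_2-\sqrt{x'X_2/\rho})>0$. Also $\sqrt{\rho(x+\tau)(X_2-\tau)}\le x'+\tau$, so \eqref{eq:strong} gives $\Delta_2(x,\tau)\le\phi_2(x'-\sqrt{\rho xX_2})<0$.
\end{itemize}

\emph{Step 3 (propagation).} Suppose that $x$ is active, and take expectations in \eqref{eq:mimic} over the transfer at $(x,X_2)$. Voluntariness gives $\mathbb E\,\Delta_2(x,\tau)\ge0$, so Player 1 with budget $x'$ strictly improves on its nominal payoff by showing $x$. By truthfulness it also does so by showing $x'$, so $x'$ is active. If $X_1$ were active, finitely many such steps would make $X^*$ active, contradicting Step 1.
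\end{proof}

\end{document}
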